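# Detectability thresholds and optimal accuracy for many communities in dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghasemian, Zhang, Clauset, Moore and Peel derived a detectability threshold for a block model in which each node keeps its label with probability $\eta$ per time step. They left open what happens below it when there are many groups. We answer this for a large number $k$ of groups, assuming that the edge density within groups is at most a constant times the average density. For every $0<\eta<1$ we find the information-theoretic threshold with its sharp leading constant. It is lower than theirs by a factor of order $k/\log k$. Below it no algorithm beats chance. Above it, given sufficiently but subexponentially many snapshots, an exponential-time algorithm finds most labels. As $k$ and the number of snapshots grow, the optimal accuracy tends to an explicit staircase with $\lceil\sqrt\eta/(1-\eta)\rceil$ steps, because a node can be labeled only during its long stays in a group. When edges within groups have positive probability, each step is a true discontinuity, at large finite $k$, of the posterior overlap in an infinitesimal field.

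---

A sequence of networks can reveal communities that are invisible in each of its members. The benchmark for this effect is due to Ghasemian et al. [1]. In their dynamic stochastic block model, with mean degree $c$, community strength $\lambda$ and persistence $\eta$, the uninformative fixed point of belief propagation loses stability at the Kesten–Stigum threshold

$$c\lambda^2=\frac{1-\eta^2}{1+\eta^2}.\tag{1}$$

By analogy with static networks [2], they expected that with more than four groups the communities remain detectable below (1), at exponential cost. They proposed this regime for further study.

Later work on the dynamic model has treated finitely many snapshots [3], persistent links [4], and the mutual information for two groups at large degree [5]. We know of no sharp result for many groups. More is known for static networks. Banks et al. [6] and Abbe and Sandon [7] crossed the Kesten–Stigum threshold by exhaustive search. For $\lambda=O(1/k)$, the upper and lower bounds of [6] differ by a constant factor, which is 2 for weak communities. The constant for the dense static problem was computed in [8], and there is an exact variational formula for the sparse disassortative one [9]. For fixed $\lambda$ and growing $k$, the static threshold is known up to a constant [10].

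Here we determine how far (1) can be improved when $k$ is large and $\lambda=O(1/k)$. The static first-moment argument suggests balancing the likelihood of the planted history against its entropy. We show that this gives the right threshold only for $\eta\le(3-\sqrt5)/2$. For slower dynamics, the long stays of nodes in their groups become detectable earlier, and the shorter stays follow, one length at a time. A model in which all nodes and all groups are statistically alike can therefore have arbitrarily many first-order transitions.

The closest precedent for this staircase is the work of Lee et al. [11], in which the layers of a planted subgraph of superlogarithmic average degree become recoverable in order of density. Their theorem does not cover our sparse graphs or our many interacting groups. Our proofs also use three established ideas: truncating the likelihood on subsets of a planted set [12], the planting trick [13], and concentration of overlaps under a weak Gaussian field [14].

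## I. A dynamic block model with many groups

We use the model of [1], with $n$ nodes, $k$ groups and times $t=1,\dots,T$. At each step, each node independently keeps its label with probability $\eta$, and otherwise draws a fresh uniform label. We run this process in stationarity over all integer times.

The fresh draws cut the time line of a node into intervals, which we call *stays*. A *history* $g$ specifies all the stays and their labels. For a *site* $(i,t)$, let $g_i(t)$ be its label and $\ell_i(t)$ the length of its stay. Write $V_r(t)=\{i:g_i(t)=r\}$. Since $\Pr[\ell_i(t)=\ell]=\ell(1-\eta)^2\eta^{\ell-1}$,

$$m_L:=\Pr[\ell_i(t)\ge L]=\eta^{L-1}\bigl(1+(L-1)(1-\eta)\bigr).$$

Given $g$, each pair of nodes is joined independently at each time, with probability $c_{\rm in}/n$ if their labels agree and $c_{\rm out}/n$ otherwise. Set

$$c=\frac{c_{\rm in}+(k-1)c_{\rm out}}k,\qquad \lambda=\frac{c_{\rm in}-c_{\rm out}}{kc},\qquad \rho=\frac{c_{\rm in}}c=1+(k-1)\lambda .$$

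An estimator sees the graphs and knows the parameters. If it labels a fraction $x$ of the $nT$ sites correctly, under the best permutation of the labels, its *overlap* is $(x-1/k)/(1-1/k)$.

**Standing assumptions.** We fix $0<\eta<1$ and $\rho_0>1$, and assume $0\le\rho\le\rho_0$ and $\rho\ne1$. The value of $\rho$ may depend on $k$. This covers every disassortative model and every fixed positive ratio $c_{\rm out}/c_{\rm in}\neq1$. We let $n\to\infty$ with $k,c,\lambda$ fixed. The number of snapshots may be constant or may grow, subject to $\log T=o(n)$. "With high probability" (w.h.p.) and $o(\cdot)$ refer to this limit.

We measure the signal by

$$a=\frac{c\,\psi(\rho)}{k\log k},\qquad \psi(\rho)=\rho\log\rho-\rho+1 .$$

## II. The detectability threshold and the optimal accuracy

Define

$$L_*=\left\lceil\frac{\sqrt\eta}{1-\eta}\right\rceil,\qquad a_*=\frac{2(1-\eta)}{\eta^{L_*-1}\bigl(1+(L_*-1)(1-\eta)\bigr)^2},\tag{2}$$

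and set

$$a_0=\infty,\qquad a_L=\frac{2}{L(m_L+m_{L+1})}\quad(1\le L<L_*),\qquad a_{L_*}=a_* .$$

Lemma 1 below shows that $a_*=a_{L_*}<\dots<a_1$ and $m_{L_*}>0.6$.

**Theorem 1 (threshold).** For every $\varepsilon>0$ there are $k_0$ and $T_0$, depending only on $\varepsilon,\eta,\rho_0$, such that the following hold for $k\ge k_0$.

(a) If $a\le a_*-\varepsilon$, the overlap of every estimator tends to zero in probability.

(b) If $a\ge a_*+\varepsilon$ and $T\ge T_0$, an algorithm running in time $Te^{O(n)}$ has overlap at least $m_{L_*}-\varepsilon$ w.h.p.

**Theorem 2 (accuracy).** Fix $1\le L\le L_*$, $a\in(a_L,a_{L-1})$ and $\varepsilon>0$. There are $k_0$ and $T_0$, depending only on $a,\varepsilon,\eta,\rho_0$, such that the following hold for $k\ge k_0$ and $T\ge T_0$.

(a) For every estimator, the expected fraction of sites that are correctly labeled and lie in stays shorter than $L$ is at most $\varepsilon+o(1)$. In particular, its expected overlap is at most $m_L+\varepsilon+o(1)$.

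(b) An algorithm running in time $Te^{O(n)}$ has overlap at least $m_L-\varepsilon$ w.h.p.

Both impossibility statements hold even if the labels may be permuted separately at each time. The algorithm uses one permutation for the whole sequence. In Section V we show that the steps are discontinuities at finite $k$.

By Theorem 1, the critical mean degree is asymptotic to $a_*k\log k/\psi(\rho)$. Its ratio to the mean degree required by (1) is asymptotic to

$$a_*\,\frac{1+\eta^2}{1-\eta^2}\,\frac{(\rho-1)^2}{\psi(\rho)}\cdot\frac{\log k}{k}.$$

As $\eta\to1$ we have $a_*\sim\frac e2(1-\eta)$, and the height of the first step tends to $2/e$. If also $\rho\to1$, the coefficient of $(\log k)/k$ above tends to $e$. At the other end, taking $T=1$ and $\eta\to0$ in Theorem 1(a) gives the static bound $a=2$, which matches the upper bound of [6].

For example, $\eta=0.8$ gives five steps:

| Shortest recoverable stay $L$ | 5 | 4 | 3 | 2 | 1 |
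|---|---|---|---|---|---|
| Transition point $a_L$ | 0.301 | 0.321 | 0.389 | 0.539 | 1.020 |
| Optimal overlap $m_L$ just above it | 0.737 | 0.819 | 0.896 | 0.960 | 1 |

These formulas come from a competition between likelihood and entropy, both in units of $nT\log k$. Labeling a fraction $m$ of the sites correctly gains log-likelihood $am^2/2$. Each labeled stay costs entropy $\log k$, whatever its length, so the longest stays are the cheapest per site. The least cost $N(m)$ and the net gain $f(m)$ are

$$N(m)=\sum_{j\ge1}\frac{(m-m_{j+1})_+}{j(j+1)},\qquad f(m)=\frac a2m^2-N(m).$$

The function $N$ is convex, has slope $1/L$ on $[m_{L+1},m_L]$, and satisfies $N(m_L)=(1-\eta)\eta^{L-1}$. Let $f^*=\max_{[0,1]}f$. The first-moment prediction is $f(1)=0$, or $a=2(1-\eta)$. It equals $a_*$ exactly when $L_*=1$, that is, when $\eta\le(3-\sqrt5)/2$.

**Lemma 1.** We have $a_{L_*}<\dots<a_1$, $m_{L_*}>0.6$, and $N(m)\ge a_*m^2/2$ on $[0,1]$. The unique maximizer of $f$ on $[0,1]$ is $0$ if $a<a_*$, and $m_L$ if $a_L<a<a_{L-1}$.

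*Proof.* Put $\alpha_j=2N(m_j)/m_j^2$ and

$$r_j=\frac{m_{j+1}}{m_j}=\eta\,\frac{1+j(1-\eta)}{1+(j-1)(1-\eta)}\le\eta\,\frac{j+1}j .$$

The ratio $\alpha_{j+1}/\alpha_j=\eta/r_j^2$ is less than 1 exactly when $j<\sqrt\eta/(1-\eta)$. Hence $\min_j\alpha_j=\alpha_{L_*}=a_*$. Since $f$ is strictly convex between consecutive $m_j$, its maximizers lie in $\{0,m_1,m_2,\dots\}$. Taking $a=a_*$ gives the bound on $N$, and with it the claim for $a<a_*$.

For $j<L_*$ we have $r_j^2>\eta\ge r_j\,j/(j+1)$, so $r_j>j/(j+1)$. Thus $L(m_L+m_{L+1})$ is strictly increasing on $1\le L\le L_*-1$. For such $L$ we also have

$$a_L=\frac{2\,(N(m_L)-N(m_{L+1}))}{m_L^2-m_{L+1}^2}.$$

If $L_*\ge2$, this formula and $\alpha_{L_*-1}>\alpha_{L_*}$ give $a_{L_*-1}>a_*$. The formula also shows that $f(m_L)-f(m_{L+1})$ has the sign of $a-a_L$. For $a>a_*$ and $j>L_*$, we have $f(m_j)=m_j^2(a-\alpha_j)/2<f(m_{L_*})$, and $f(m_{L_*})>0$. This identifies the maximizer.

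Finally, $\alpha_{L_*}\le\alpha_1$ gives $m_{L_*}^2\ge\eta^{L_*-1}$. This is at least $1/e$, because $\sqrt\eta\log(1/\eta)\le1-\eta$. ∎

## III. The limits of Bayesian inference

From now on $k$ is large, and

$$\nu=n/k,\qquad \beta=(\log k)^{-2},\qquad \gamma=(\log k)^{-1/3}.$$

Unless we say otherwise, constants in $O(\cdot)$ depend only on $\eta$, $\rho_0$ and an upper bound on $a$. Rates in $e^{-\Omega(n)}$ may depend on $k$. Since $(\rho-1)^2\le2\rho_0\psi(\rho)$,

$$c\lambda^2k=O(\log k).\tag{3}$$

Call a history *typical* if, for all $1\le t\le T$ and all $r$ and $L$,

$$\bigl|\#\{i\in V_r(t):\ell_i(t)\ge L\}-m_L\nu\bigr|\le n^{2/3}(1+\log T)^{1/3}.$$

The right side is $o(n)$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $t$ and $r$, the history is typical w.h.p. For $B\subseteq V_r(t)$ with $|B|=u\nu$, the identity $1/\ell=\sum_{j\ge\ell}1/(j(j+1))$ gives

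$$\frac1\nu\sum_{i\in B}\frac1{\ell_i(t)}-N(u)=\sum_{j\ge1}\frac{\nu^{-1}\#\{i\in B:\ell_i(t)\le j\}-(u-m_{j+1})_+}{j(j+1)}.\tag{4}$$

In a typical history, all the numerators are at least $-o(1)$, uniformly.

Let $p=c/n$. For a pair $e=(\{i,j\},t)$, let $A_e$ indicate an edge. For a history $h$, put $\phi_e(h)=k\mathbf 1\{h_i(t)=h_j(t)\}-1$. The likelihood of $h$ relative to independent Erdős–Rényi graphs is

$$\Lambda(h)=\prod_e\Lambda_e(h),\qquad \Lambda_e(h)=1+\lambda\phi_e(h)\frac{A_e-p}{1-p}.$$

Given the true history $g$, the factors are independent and nonnegative, with

$$\mathbb E[\Lambda_e(h)\mid g]=1+\frac{p\lambda^2}{1-p}\,\phi_e(g)\phi_e(h).\tag{5}$$

Write $\mathbb E_h$ for an average over the prior, and let $Z=\mathbb E_h\Lambda(h)$. The posterior has density $\Lambda/Z$ with respect to the prior. Given the graphs, $g$ and a posterior sample are independent and identically distributed, so the sample is also typical w.h.p. Since $Z$ is the likelihood ratio of the observed data,

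$$\Pr[Z\le z]\le z\quad\text{for all }z>0.\tag{6}$$

### A. Subsets of a true group

The *score* of a set $B$ at time $t$ is the log-likelihood ratio for placing it inside one group:

$$S_t(B)=\sum_{e=(\{i,j\},t):\ i,j\in B}\log\Bigl(1+(\rho-1)\frac{A_e-p}{1-p}\Bigr).$$

**Lemma 2.** Given a typical $g$, the following event $\mathcal E$ holds w.h.p. For all $t,r$ and all $B\subseteq V_r(t)$ with $|B|=u\nu$ and $u\ge\beta$,

$$\Bigl|S_t(B)-\frac a2u^2\nu\log k\Bigr|\le\gamma u\nu\log k .$$

*Proof.* For $|z|\le1/2$, independence of the edges gives

$$\log\mathbb E\,e^{zS_t(B)}=\frac{c|B|^2}{2n}\Bigl[z\psi(\rho)+\rho\,(\rho^z-1-z\log\rho)\Bigr]+o(n).$$

The second term in the bracket is $O(z^2\psi(\rho))$, uniformly for $0\le\rho\le\rho_0$. Also, $c|B|^2\psi(\rho)/2n=\frac a2u^2\nu\log k$ and $u\le2$. Apply Markov's inequality with $\pm z$ a small constant times $\gamma$. A given $B$ violates the bound with probability at most $\exp(-\kappa\gamma^2|B|\log k+o(n))$, where $\kappa>0$ does not depend on $k$.

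A group has at most $(2e/\beta)^{|B|}$ subsets of this size. Since $\gamma^2\log k\gg\log\log k$, the total failure probability is at most $Te^{-\Omega(n)}$. ∎

### B. The weight of a posterior sample

We need a Bernstein bound for the labels of one node, of the kind proved in [15], with constants independent of $k$.

**Lemma 3.** There is $b=b(\eta)>0$ with the following property. If $\theta_t:[k]\to[-2b,2b]$ has mean zero and variance $v_t$ under the uniform distribution, then

$$\mathbb E_h\exp\sum_t\theta_t(h_i(t))\le\exp\Bigl(\frac9{1-\eta}\sum_tv_t\Bigr).$$

*Proof.* Choose $b\le1/2$ with $\eta e^{2b}\le(1+\eta)/2$. Work in $L^2$ of the uniform distribution. The transition operator $\tau$ fixes constants and multiplies mean-zero functions by $\eta$. The expectation equals $\langle1,\prod_t(\tau^{1/2}e^{\theta_t}\tau^{1/2})\,1\rangle$, and each factor is positive semidefinite. At a unit vector $x+y$, with $x$ constant and $y$ of mean zero, the quadratic form of the $t$-th factor is at most

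$$x^2(1+v_t)+4\sqrt{v_t}\,\|y\|+\tfrac{1+\eta}2\|y\|^2\le1+\frac{9v_t}{1-\eta}.$$

Multiplying these bounds on the norms proves the lemma. ∎

To compare $h$ with $g$, divide the nodes at time $t$ into *cells* $\{i:g_i(t)=r,\ h_i(t)=s\}$, of sizes $u_{rs}(t)\nu$. A cell and its sites are *heavy* if $u_{rs}(t)\ge\beta$, and *light* otherwise. Define

$$M_{ts}=\sum_{r\ \rm heavy}u_{rs}(t),\qquad R_{ts}=\sum_{r\ \rm heavy}u_{rs}(t)^2,\qquad J_{ts}=\frac1\nu\sum_{\substack{i:\ (i,t)\ \rm heavy\\ h_i(t)=s}}\frac1{\ell^h_i(t)},$$

where $\ell^h$ denotes stay lengths in $h$. Let $M,R,J$ be the sums of these quantities over $t$ and $s$, and let

$$\chi=\sum_{(t,r,s)\ \rm light}\bigl(u_{rs}(t)-1/k\bigr)^2,\qquad 
\Psi(h)=\Bigl(\frac a2R-J+4\gamma M\Bigr)\nu\log k-\frac{c\lambda^2n}2\chi .$$

The error term $4\gamma M$ is proportional to the mass of the heavy cells. This will let us exclude arbitrarily small overlaps at a fixed $k$.

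**Proposition 4.** W.h.p., $\mathbb E_h[\Lambda(h)e^{-\Psi(h)}]\le e^{o(nT)}$. Consequently, a posterior sample $h$ satisfies $\log Z\le\Psi(h)+o(nT)$ w.h.p.

*Proof.* Fix a typical $g$. We average first over the edges and then over $h$.

*Edges.* On $\mathcal E$, the pairs inside heavy cells contribute at most $(\frac a2R+\gamma M)\nu\log k$ to $\log\Lambda(h)$. For the other pairs we use (5). By Cauchy–Schwarz, the squared group sizes of any labeling sum to at least $n^2/k$. Expanding the product therefore gives

$$\sum_{e\text{ at time }t}\phi_e(g)\phi_e(h)\le\frac{n^2}2\sum_{r,s}\bigl(u_{rs}(t)-1/k\bigr)^2+o(n^2).$$

The pairs inside a heavy cell of size $u\nu$ contribute $\frac{n^2}2(1-1/k)^2u^2+o(n^2)$ to the left side. Since $1/k\le u\le1+o(1)$, this is at least that cell's term on the right, up to $o(n^2)$. Removing these pairs thus leaves only the light terms. Hence

$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\Lambda(h)e^{-\Psi(h)}\mid g\bigr]\le\exp\bigl((J-3\gamma M)\nu\log k+c\lambda^2n\chi+o(nT)\bigr).\tag{7}$$

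There are at most $(n+1)^{k^2T}=e^{o(nT)}$ tables $(u_{rs}(t))$. Fix one, which fixes $M$ and $\chi$. Let $\mathcal T$ be the event that $h$, drawn from the prior, has this table.

*Heavy cells.* Call a stay of $h$ *anchored* if it contains a site $(i,t)$ for which $(t,g_i(t),h_i(t))$ is heavy in the fixed table. On $\mathcal T$ there are at least $\nu J$ anchored stays.

Given the stay intervals of $h$, different stays are anchored independently. The table has at most $M/\beta$ heavy cells, and each receives at most $2\nu/k$ sites in expectation. So the expected number of anchored stays is at most $2\nu M/(k\beta)$, and

$$\mathbb E_h\bigl[\mathbf 1_{\mathcal T}\,k^{(1-\gamma)\nu J}\bigr]\le\exp\bigl(2k^{-\gamma}\nu M/\beta\bigr)\le e^{\nu M}.\tag{8}$$

*Light cells.* Let $d_{rs}(t)=u_{rs}(t)-1/k$ on light cells and $0$ on heavy ones, so that $|d_{rs}(t)|\le\beta$. For a node $i$ with $g_i(t)=r$, put

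$$\theta_{i,t}(s)=\frac b\beta\Bigl(d_{rs}(t)-\frac1k\sum_{s'}d_{rs'}(t)\Bigr).$$

On $\mathcal T$ we have $\sum_{i,t}\theta_{i,t}(h_i(t))=b\nu\chi/\beta+o(nT)$. The variances sum to at most $2b^2\nu\chi/(k\beta^2)$. Since $k\beta$ is large, Lemma 3 and Markov's inequality give

$$\Pr[\mathcal T]\le\exp\Bigl(-\frac{b\nu\chi}{2\beta}+o(nT)\Bigr).\tag{9}$$

*Combining the bounds.* Since $J\le M$, we have $J-2\gamma M\le(1-\gamma)^2J$. Hölder's inequality, with weights $1-\gamma$ and $\gamma$ on (8) and (9), yields

$$\mathbb E_h\bigl[\mathbf 1_{\mathcal T}\,k^{(J-2\gamma M)\nu}\bigr]\le\exp\Bigl(\nu M-\frac{\gamma b\nu\chi}{2\beta}+o(nT)\Bigr).$$

For large $k$ we have $\gamma\log k\ge1$. Also $\gamma/\beta=(\log k)^{5/3}$, so (3) gives $\gamma b\nu/(2\beta)\ge c\lambda^2n$. Each table therefore contributes at most $e^{o(nT)}$ to the prior average of (7).

Markov's inequality and Lemma 2 now give the first claim. It says that the posterior mean of $e^{-\Psi}$ is at most $e^{o(nT)}/Z$. A second use of Markov's inequality gives the second claim. ∎

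### C. Below the threshold

*Proof of Theorem 1(a).* Let $h$ be a posterior sample. We may assume that $g$ and $h$ are typical. Applying (4) to $h$ gives $J_{ts}\ge N(M_{ts})-o(1)$. Since $R_{ts}\le M_{ts}^2$, Lemma 1 implies

$$\frac a2R_{ts}-J_{ts}\le-\Bigl(1-\frac a{a_*}\Bigr)N(M_{ts})+o(1).$$

Each $M_{ts}$ is either $0$ or at least $\beta$. There is $j=O(\log\log k)$ with $m_{j+1}\le\beta/2$, and $N$ has slope at least $1/j$ to the right of $m_{j+1}$. Hence $N(M_{ts})\ge M_{ts}/(2j)$. As $1/j\gg\gamma$, for large $k$ we obtain

$$\Psi(h)\le-\gamma M\nu\log k-\tfrac12c\lambda^2n\chi+o(nT).$$

By (6), $\log Z\ge-\sqrt n$ w.h.p. Proposition 4 then forces $M+\chi=o(T)$. In particular,

$$\frac1T\sum_{t,r}\bigl(u_{rr}(t)-1/k\bigr)^2\to0\quad\text{in probability.}\tag{10}$$

Now take any estimator $\hat g$, counting its random bits as part of the data. Fix $t,r,s$ and put

$$x_i=\mathbf 1\{g_i(t)=r\}-\tfrac1k,\qquad x_i'=\mathbf 1\{h_i(t)=r\}-\tfrac1k,\qquad y_i=\mathbf 1\{\hat g_i(t)=s\}.$$

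Cauchy–Schwarz and conditional independence give

$$\mathbb E\Bigl(\frac1n\sum_iy_ix_i\Bigr)^2\le\Bigl(\frac1{n^2}\sum_{i,j}\mathbb E\bigl[\mathbb E[x_ix_j\mid\text{data}]^2\bigr]\Bigr)^{1/2}=\Bigl(\mathbb E\Bigl(\frac1n\sum_ix_ix_i'\Bigr)^2\Bigr)^{1/2}.$$

For typical histories, $\frac1n\sum_ix_ix'_i=(u_{rr}(t)-1/k)/k+o(1)$. By (10), the time average of the left side tends to zero. Under any permutation, the accuracy at time $t$ differs from $1/k$ by at most the sum of $|\frac1n\sum_iy_ix_i|$ over $r$ and $s$. The overlap therefore tends to zero. ∎

### D. Short stays cannot be labeled

Above the threshold we need a better lower bound on $Z$.

**Lemma 5.** W.h.p., $\log Z\ge\bigl(f^*-O(\gamma+1/T)\bigr)\,nT\log k$.

*Proof.* If $f^*=0$ or $T\le2L_*$, use (6). Otherwise $f^*=f(m_L)$ for some $L\le L_*$. Truncate all stays to $[1,T]$. Let $\mathcal I$ record the truncated intervals of $g$, together with the labels of those of length at least $L$. We restrict the average defining $Z$ to histories that agree with $\mathcal I$.

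The intervals have prior probability at least $\min(\eta,1-\eta)^{nT}$. The number of recorded labels is at most

$$2n+\sum_{i,t}\frac{\mathbf 1\{\ell_i(t)\ge L\}}{\ell_i(t)}=2n+N(m_L)\,nT+o(nT),$$

by typicality and summation by parts. So the logarithm of the prior probability of $\mathcal I$ is at least $-(N(m_L)+O(\gamma+1/T))\,nT\log k$.

For $L\le t\le T-L+1$, the recorded sites with label $r$ form a set $B_{tr}$ of size $(m_L+o(1))\nu$. The pairs inside these sets contribute the same factor to $\Lambda(h)$ for every $h$ that agrees with $\mathcal I$. By Lemma 2, its logarithm is at least $(\frac a2m_L^2-O(\gamma+1/T))\,nT\log k$.

The average of the remaining factors, over the prior conditioned on $\mathcal I$, is the likelihood ratio of the remaining pairs given $\mathcal I$. As in (6), it exceeds $e^{-\sqrt n}$ w.h.p. Multiplying the three bounds proves the lemma. ∎

Proposition 4 and Lemma 5 show that a posterior sample satisfies, w.h.p.,

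$$\frac1{kT}\sum_{t,s}\Bigl\{\bigl[f^*-f(M_{ts})\bigr]+\frac a2\bigl[M_{ts}^2-R_{ts}\bigr]+\bigl[J_{ts}-N(M_{ts})\bigr]\Bigr\}\le O(\gamma+1/T).\tag{11}$$

Each bracket is at least $-o(1)$, so the bound applies to each of the three averages separately.

*Proof of Theorem 2(a).* We may assume $L\ge2$. Call a quantity *small* if it can be made arbitrarily small, for large $n$, by choosing $k_0$ and $T_0$ large.

Since $m_L$ is the unique maximizer of $f$, the first bracket in (11) shows that the average of $|M_{ts}-m_L|$ is small. Consider the heavy sites at time $t$ with $h_i(t)=s$ and $\ell_i^h(t)<L$. By the term $j=L-1$ of (4), their number is at most

$$\nu\bigl[(M_{ts}-m_L)_++L(L-1)\,(J_{ts}-N(M_{ts}))+o(1)\bigr].$$

By the third bracket in (11), only a small fraction of all sites are both heavy and in a stay of $h$ shorter than $L$.

Given an estimator $\hat g$, let $\pi_t^g$ be any permutations chosen as functions of $g$ and the data. Let $X_{it}(g)$ indicate that $\pi_t^g(\hat g_i(t))=g_i(t)$ and $\ell_i(t)<L$. Conditional independence and Jensen's inequality give

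$$\Bigl(\frac1{nT}\sum_{i,t}\mathbb EX_{it}(g)\Bigr)^2\le\frac1{nT}\sum_{i,t}\mathbb E\bigl[X_{it}(g)X_{it}(h)\bigr].$$

At time $t$, each site counted on the right lies in one of the $k$ cells $(\pi_t^g(v),\pi_t^h(v))$, $v\in[k]$. The light cells among these contain at most $\beta n$ sites. Every other counted site is heavy and lies in a short stay of $h$. So the right side is small. ∎

## IV. An asymptotically optimal algorithm

We now prove Theorem 2(b). Theorem 1(b) follows, because deleting edges at random lowers $a$ to a fixed value just above $a_*$.

The algorithm searches for one group at a time in windows of $W$ snapshots. We show that it finds every group in every window, which keeps the labels consistent over long sequences. Take $\varepsilon$ small enough that $m_L-\varepsilon>0.6$. In this section, constants may also depend on $W$, and $o_k(1)$ denotes a quantity that tends to zero as $k\to\infty$ at fixed $W$.

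### A. Choosing which stays to look for

Truncate stays to the window $[1,W]$. For an interval $I$ in it, let $w_I$ be the probability that a given node has $I$ as a truncated stay. For $0\le x_I\le w_I$, define

$$x(t)=\sum_{I\ni t}x_I\le1,\qquad F(x)=\frac a2\sum_tx(t)^2-\sum_Ix_I .$$

Among the maximizers of $F$, let $x$ be one with the least $\sum_Ix_I$. Then $x$ does not depend on $k$, and it is the unique maximizer of $F$ on the smaller box $\{0\le y\le x\}$.

Truncation only shortens stays, so $\sum_{I\ni t,\,|I|\ge j}x_I\le m_j$. As in (4), it follows that $\sum_{I\ni t}x_I/|I|\ge N(x(t))$. Summing over $t$ gives $F(x)\le\sum_tf(x(t))$. On the other hand, the vector $(w_I\mathbf 1\{|I|\ge L\})$ shows that $F(x)\ge Wf^*-aL-2$.

Call $t$ *good* if $x(t)\ge m_L-\varepsilon/4$. By these two bounds and Lemma 1, the number of times that are not good is bounded independently of $W$. Choose $W$ so large that a fraction at least $1-\varepsilon/8$ of the times are good, $W\ge 8/\varepsilon$, and $a\sum_tx(t)>1$.

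The last condition says that $\partial F/\partial x_{[1,W]}>0$ at $x$. Hence

$$x_{[1,W]}=w_{[1,W]}=\eta^{W-1}>0.\tag{12}$$

### B. Searching a window

A *candidate* is a family of node sets $U=(U_I)$ with $|U_I|=\lfloor(1-\gamma)x_I\nu\rfloor$, in which distinct intersecting intervals receive disjoint sets. Let $U(t)=\bigcup_{I\ni t}U_I$. The algorithm enumerates all candidates and *accepts* those with

$$\sum_tS_t(U(t))\ge\Bigl(\frac a2\sum_tx(t)^2-\sqrt\gamma\Bigr)\nu\log k .$$

**Lemma 6.** W.h.p., the following holds in all windows of $W$ consecutive snapshots. Every accepted candidate $U$ belongs to some group $r$, in the sense that $|U(t)\setminus V_r(t)|\le o_k(1)\nu$ for all $t$ in the window. Moreover, some accepted candidate belongs to each group.

*Proof.* Chernoff bounds give two properties of $g$, failing with probability $e^{-\Omega(n)}$ per window:

- For each $r$ and $I$, at least $(1-\gamma)w_I\nu$ nodes have $I$ as a truncated stay with label $r$.
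- For $r\ne r'$, we have $|V_r(t)\cap V_{r'}(t+1)|\le2\nu/k$.

Fix a typical $g$ with both properties. By the first, each group contains a candidate. On $\mathcal E$ this candidate is accepted, by Lemma 2 and (12).

Now let $U$ be any candidate. Its cells are the sets $U(t)\cap V_r(t)$, of sizes $u_r(t)\nu$, and again a cell is heavy if $u_r(t)\ge\beta$. Let $y_I\nu$ be the number of nodes in $U_I$ that lie in a heavy cell at some time in $I$. Let $R(t)=\sum_{r\ \rm heavy}u_r(t)^2$. Then $y\le x$ and $R(t)\le y(t)^2$. Define

$$D(U)=\bigl[F(x)-F(y)\bigr]+\frac a2\sum_t\bigl[y(t)^2-R(t)\bigr],$$

in which every bracket is nonnegative.

We first count the candidates with a given $y$ and a given set of heavy pairs $(t,r)$. At most $1/\beta$ cells are heavy at each time, so the nodes counted by $y$ come from a known set of at most $2W\nu/\beta$ nodes. The other nodes are arbitrary. Using $\binom{K\nu}{z\nu}\le K^{z\nu}e^\nu$, the number of such candidates is at most

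$$\exp\Bigl[\Bigl(\sum_I(x_I-y_I)+O(\gamma)\Bigr)\nu\log k\Bigr].\tag{13}$$

Next we bound the probability that $U$ is accepted. On $\mathcal E$, the pairs inside heavy cells contribute at most $(\frac a2\sum_tR(t)+O(\gamma))\nu\log k$ to its score. Let $S'$ be the contribution of the other pairs. By (5), pairs from different true groups contribute factors at most 1 to $\mathbb E[e^{S'}\mid g]$. At most $W\beta\nu^2$ pairs lie inside light cells. By (3) and (5),

$$\log\mathbb E[e^{S'}\mid g]\le O(\beta\nu\log k).$$

By Markov's inequality, the probability that $\mathcal E$ holds and $U$ is accepted is at most

$$\exp\Bigl[\Bigl(-\frac a2\sum_t\bigl(x(t)^2-R(t)\bigr)+O(\sqrt\gamma)\Bigr)\nu\log k\Bigr].\tag{14}$$

The product of (13) and (14) is $\exp[(-D(U)+O(\sqrt\gamma))\nu\log k]$. There are only polynomially many choices of $y$ and of the heavy pairs. Hence, w.h.p., every accepted candidate in every window has $D(U)\le\gamma^{1/3}$.

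For such a candidate, compactness and the uniqueness of $x$ give $y=x-o_k(1)$. Then $R(t)=x(t)^2-o_k(1)$. Since $R(t)\le x(t)\max_ru_r(t)$ and $x(t)\ge\eta^{W-1}$, all but $o_k(1)\nu$ nodes of $U(t)$ lie in a single group $r_t$.

By (12), the set $U_{[1,W]}$ then has at least $(\eta^{W-1}-o_k(1))\nu$ nodes in $V_{r_t}(t)\cap V_{r_{t+1}}(t+1)$. For large $k$ this exceeds $2\nu/k$, so $r_t=r_{t+1}$. ∎

### C. Joining the windows

Let $t_1$ and $t_2$ be the first and last good times. Place successive windows $t_2-t_1$ steps apart, so that adjacent windows share a time that is good in both.

At a good time, an accepted candidate contains at least $0.6\nu$ of the $(1+o(1))\nu$ nodes of its group, and only $o_k(1)\nu$ other nodes. So two accepted candidates belong to the same group exactly when they share more than $0.1\nu$ nodes at such a time.

With this test the algorithm keeps one candidate per group in each window, and matches the candidates of adjacent windows. It labels the sites at times $t_1\le t<t_2$ of each window by the candidate that contains them. Conflicts and uncovered sites are resolved arbitrarily.

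Under a single permutation of the labels, a fraction at least $m_L-\varepsilon/4-o_k(1)$ of the nodes is correct at each good time. At most a fraction $\varepsilon/4$ of the labeled times are not good, and at most $2W$ times are left over at the ends. For large $k_0$ and $T_0$, the overlap is therefore at least $m_L-\varepsilon$. Each window has $e^{O(n)}$ candidates, which gives the running time. This proves Theorem 2(b). ∎

### D. The cost of computation

For a bounded number of snapshots, a polynomial-time version of this algorithm would have consequences for static networks.

**Proposition 7.** Fix $T$. Suppose that a polynomial-time algorithm attains overlap at least $\delta>0$ w.h.p. in the dynamic model. Then a polynomial-time algorithm attains overlap at least $\delta/T-o(1)$ w.h.p. in the static model with $nT$ nodes, the same $k$ and $\lambda$, and mean degree $cT^2$.

*Proof.* Here constants may depend on all the fixed parameters. Sample the truncated stay intervals of $n$ nodes, and identify each stay with a distinct static node. Give each static edge a uniform time in $[1,T]$. Keep it if both its endpoints are stays containing that time.

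Each dynamic pair now has the correct edge probability. The only discrepancy is that two stays can be joined at most once. As a result, each outcome is at most $1+O(1/n)$ times more likely, per edge, than in the dynamic model. There are $O(n)$ edges w.h.p., so the dynamic algorithm still succeeds w.h.p.

For each stay, draw an independent uniform time in $[1,T]$. If the stay contains that time, output the label estimated there. Give all other static nodes uniform labels. By Hoeffding's inequality, the overlap is at least $\delta/T-o(1)$ w.h.p. ∎

By (3), this static instance has Kesten–Stigum parameter $cT^2\lambda^2=O(T^2\log k/k)$. Fix $a>a_*$ and $T\ge T_0$, and take $k$ large. Detection is then possible, and it is impossible in polynomial time if the static hardness conjecture of [2] holds.

## V. Discontinuities at a finite number of groups

A step in the limit $k\to\infty$ could in principle be a smooth crossover at every finite $k$. To rule this out, we break the symmetry between the groups with an infinitesimal field. Suppose that we also observe

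$$Y_{itr}=\sigma\mathbf 1\{g_i(t)=r\}+\xi_{itr},$$

with independent standard Gaussian $\xi_{itr}$. Given $2W+1$ snapshots, let $q_{n,W}(\sigma)$ be the probability that a posterior sample labels node 1 correctly at the middle time. At fixed $k,\lambda,\eta$, define the order parameter

$$q(a)=\lim_{\sigma\downarrow0}\ \lim_{W\to\infty}\ \limsup_{n\to\infty}\ q_{n,W}(\sigma).$$

We have $q_{n,W}=\sum_r\mathbb E\bigl[\Pr[g_1(t)=r\mid\text{data}]^2\bigr]$. By Jensen's inequality, each term can only decrease when we add noise, discard snapshots or delete edges at random. So the two outer limits exist, and $q$ is nondecreasing in $a$.

**Theorem 3 (first-order transitions).** Assume in addition that $c_{\rm in}>0$. For every sufficiently small $\varepsilon>0$ there is $k_0(\varepsilon,\eta,\rho_0)$ such that the following holds for $k\ge k_0$. For each $1\le L\le L_*$, the function $q$ has a jump of size at least $m_L-m_{L+1}-\varepsilon$ within distance $\varepsilon$ of $a_L$. In particular, it has at least $\lceil\sqrt\eta/(1-\eta)\rceil$ discontinuities.

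*Proof.* We show that, uniformly for $a\in[a_*/2,2a_1]$,

$$f^*-f(q(a))=O(\sqrt\gamma).\tag{15}$$

*Choice of parameters.* Fix $k$ and $a$, and write $q=q(a)$. Choose $\sigma_0>0$ so small that $\sigma_0\le1/(10k)$ and $\limsup_nq_{n,W}(2\sigma_0)\le q+\gamma$ for every $W$. Then choose $W$ and a subsequence of $n$ along which $\lim q_{n,W}(\sigma_0)\ge q-\gamma$. Fix $T\ge(W+1)/\gamma$.

Allow a separate field strength $\sigma_{tr}\in(\sigma_0,2\sigma_0)$ for each time and group. For a posterior sample $h$, we have $\mathbb Eu_{rr}(t)=k\,\mathbb E\bigl[\Pr[g_1(t)=r\mid\text{data}]^2\bigr]$. By monotonicity, and by symmetry under uniform fields,

$$q_{n,W}(\sigma_0)\le\mathbb Eu_{rr}(t)\le q_{n,T}(2\sigma_0)\qquad(W<t\le T-W).\tag{16}$$

The field multiplies the posterior weight of $h$ by $e^{H(h)}$, where

$$H(h)=\sum_{i,t,r}\mathbf 1\{h_i(t)=r\}\Bigl(\sigma_{tr}\xi_{itr}+\sigma_{tr}^2\bigl(\mathbf 1\{g_i(t)=r\}-\tfrac12\bigr)\Bigr).$$

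W.h.p., $\max_h|H(h)|\le nT$, so posterior probabilities change by a factor of at most $e^{2nT}$. This adds $2nT$ to the second bound in Proposition 4. Since $\gamma\log k\ge1$, inequality (11) still holds.

*Concentration.* In this step, constants may depend on all the fixed parameters. Let $\Phi_n(\sigma)=\frac1n\log\mathbb E_h[\Lambda(h)e^{H(h)}]$. Generate the data from independent node histories, one uniform variable per pair, and the Gaussians.

Since $c_{\rm in},c_{\rm out}>0$, changing one edge changes $n\Phi_n$ by $O(1)$. Resampling a pair variable changes an edge with probability $O(1/n)$. Resampling a node history or a Gaussian changes $n\Phi_n$ by $O(1)$ in mean square. The Efron–Stein inequality gives $\operatorname{Var}\Phi_n=O(1/n)$.

The functions $\mathbb E\Phi_n(\sigma)+|\sigma|^2/2$ are convex and uniformly bounded on the box of field strengths. Along a further subsequence, $\mathbb E\Phi_n$ converges to a function $\Phi$ that is differentiable almost everywhere. Fix a point $\sigma$ where it is differentiable.

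Changing $\sigma_{tr}$ by $z$ changes $H$ by $z\,\partial_{tr}H+O(nz^2)$. So, w.h.p., the posterior mean of $e^{z\partial_{tr}H}$ is at most $\exp[n(\Delta_z+O(z^2)+o(1))]$, where $\Delta_z$ is the corresponding change in $\Phi$. Markov's inequality, for small $z$ of both signs, shows that $\partial_{tr}H(h)/n\to\partial_{tr}\Phi$ in probability. Now

$$\partial_{tr}H(h)=\sigma_{tr}\,\nu\,u_{rr}(t)+\sum_i\mathbf 1\{h_i(t)=r\}(Y_{itr}-\sigma_{tr}).$$

The last sum has the same distribution when $h$ is replaced by $g$. It is then a sum of at most $n$ independent standard Gaussians, and so is $o(n)$ in probability. Thus each $u_{rr}(t)$ converges in probability to a constant. By (16), this constant is within $\gamma$ of $q$ for $W<t\le T-W$.

For the other cells, expand $u_{rs}(t)^j$ over $j$-tuples of nodes. Conditional independence and Cauchy–Schwarz give

$$\mathbb Eu_{rs}(t)^j\le\bigl(\mathbb Eu_{rr}(t)^j\;\mathbb Eu_{ss}(t)^j\bigr)^{1/2}.$$

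Letting $n\to\infty$ and then $j\to\infty$ shows that $u_{rs}(t)\le q+2\gamma$ w.h.p. Therefore $|\max_ru_{rs}(t)-q|\le2\gamma$ w.h.p., for all $s$ and all $W<t\le T-W$.

*Locating the jumps.* Since $R_{ts}\le M_{ts}\max_ru_{rs}(t)$, we have

$$\bigl|M_{ts}-\max_ru_{rs}(t)\bigr|\le\beta+\sqrt{M_{ts}^2-R_{ts}} .$$

By the second bracket of (11), the average of $|M_{ts}-q|$ is $O(\sqrt\gamma)$, with a constant independent of $k$. As $f$ is Lipschitz, the first bracket now gives (15).

On $[m_{L+1},m_L]$ we have $f''=a$, and hence

$$f^*-f(m)\ge\frac a2(m-m_{L+1})(m_L-m).$$

For large $k$, (15) therefore prevents $q$ from taking any value in $[m_{L+1}+\varepsilon/2,\ m_L-\varepsilon/2]$. By (15) and Lemma 1, $q$ lies below this interval at $a_L-\varepsilon$ and above it at $a_L+\varepsilon$. Being monotone, it jumps across the interval. ∎

## VI. Conclusions

For many groups and bounded $c_{\rm in}/c$, the threshold (1) can be lowered to a mean degree asymptotic to $a_*k\log k/\psi(\rho)$, and no further. Slow dynamics also changes the structure of the detectable phase. Stays of different lengths become recoverable at different signal strengths, and the number of steps grows like $1/(1-\eta)$.

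Several questions remain. Our results need $k$ to be large in terms of $\eta$, and we do not know the least $k$ at which a second jump appears. We have not treated fixed $\lambda>0$, where $c_{\rm in}/c$ grows with $k$. Finally, our evidence for computational hardness is conditional on the static conjecture and covers only bounded $T$.
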